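\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\noindent{\em Proof:} }{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ve}{\varepsilon}

\title{Invariant polynomials and rates of approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Jackson theorem for functions invariant under a real or complex reductive group. Whenever invariant polynomials are dense in the continuous invariant functions, those of degree $n$ approximate with error at most $C\omega_1(f,n^{-1/\sigma})$, where $\sigma$ is the degree needed to cut out the null cone. We determine exactly when estimates of every order of smoothness hold, and give explicit exponents which are optimal in the worst case. For Lorentz- and permutation-invariant functions of any number of momenta there is no loss: the error is at most $C\omega_m(f,1/n)$ for every $m$. As a consequence, minimal algebra generator and Hironaka decomposition networks of width $N$ approximate such functions of class $C^m$ at the rate $N^{-m/D}$, where $D$ is the number of primaries.
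\end{abstract}

\tableofcontents

\section{Introduction}

A universal approximation theorem tells us that a model will eventually fit the data, but not how large it has to be. For models built from invariant polynomials this is a real concern. Passing to invariant variables is a singular change of coordinates, and a smooth function of the original variables can become a rough function of the new ones.

For a compact group there is nothing to worry about, since one can take a good polynomial approximation and average it. The Lorentz group has no invariant probability measure to average with. Haddadin \cite[Theorem 4.3]{Haddadin} gave a Weierstrass theorem for complex reductive groups,\footnote{Complex conjugates of the invariants must be admitted in that statement, as the trivial group and the function $\bar z$ show. We always admit them.} deduced the universality of networks built on {\em minimal algebra generators} (MAG) and {\em Hironaka decompositions} (HDs), and asked what happens over the reals. These statements carry no rate.

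In this work, we supply rates for real and complex reductive groups together. Theorem \ref{thm:main} bounds the error of approximation by a modulus of continuity in every representation for which the Weierstrass theorem is true. It also identifies the representations in which arbitrarily high smoothness is rewarded with arbitrarily fast convergence. The exponents can be bounded using the degrees of the primaries. For Lorentz- and permutation-invariant functions of momenta they are those of the classical Jackson theorem. The estimate is uniform on a whole ball, including the massless, soft and collinear configurations.

The paper is arranged as follows. Section \ref{sec:setting} fixes the problem and Section \ref{sec:algebras} collects the invariant theory. We prove the approximation theorems in Section \ref{sec:approx}, test the exponents on examples in Section \ref{sec:testing}, and discuss what remains open in Section \ref{sec:discussion}. The classical inequalities we use are listed in Appendix \ref{app:tools}.

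The qualitative side of the problem is well understood. The criterion for density follows from the description of the space of closed orbits by Luna \cite{Luna75} and Richardson and Slodowy \cite{RS}, and we do not claim it as new. Analytic and smooth invariants were studied in \cite{Luna76}. Universality of invariant networks is treated in \cite{Yarotsky} for compact groups, and in \cite{Bogatskiy,Villar,DG} in settings that include the Lorentz group. The closest quantitative work we know is that of Siegel, Hordan, Lawrence, Syed and Dym \cite{Siegel}. It gives rates for deep ReLU networks, for groups of Euclidean isometries and H\"older exponents at most one. We know of no earlier Jackson inequality for non-compact reductive groups. Our proof borrows the dyadic patching of local approximants by rapidly decreasing functions from Totik \cite{Totik}, and uses a directional Whitney inequality of the kind studied in \cite{DP}. The passage from polynomials to networks adapts an argument of Mhaskar \cite{Mhaskar}.

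\section{The problem: invariant functions and their smoothness}\label{sec:setting}

Let $G_\C$ be a reductive linear algebraic group defined over $\R$, possibly disconnected, and let $G$ be its group of real points. Let $V$ be a finite-dimensional real algebraic representation. An {\em invariant function} is a continuous $G$-invariant function $f:V\to\R$. We write $A$ for the algebra of real polynomials on $V$ that are invariant under $G_\C$, and $A_n$ for its elements of degree at most $n$. Two cases are of main interest.
\begin{itemize}
\item If $G$ is Zariski-dense in $G_\C$, as for $O(1,3)$ and $SO(1,3)$, then $A=\R[V]^G$.
\item If $G$ is a complex reductive group acting on a complex space $V$, we restrict scalars to $\R$. Then $G_\C=G\times\overline G$ acts on $V\oplus\overline V$, and $A$ is generated by the real and imaginary parts of $\C[V]^G$. This is the setting of \cite{Haddadin}. A complex-valued $f$ is treated through its real and imaginary parts.
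\end{itemize}

Fix a Cartan decomposition $G=K\exp\mathfrak p$ and an inner product on $V$ for which $K$ acts orthogonally and $\mathfrak p$ by symmetric operators \cite{RS}. For momenta this is the ordinary Euclidean product. Let $B_R$ be the closed ball of radius $R$ about the origin, and let $\|\cdot\|_X$ be the sup norm on $X$. We want to compare
\[
E_n(f)=\min_{p\in A_n}\|f-p\|_{B_1}
\]
with the moduli of smoothness
\[
\omega_m(f,t;R)=\sup\{|\Delta_v^mf(x)|:\ |v|\le t,\ \ x,\,x+mv\in B_R\},\qquad \omega_m(f,t)=\omega_m(f,t;2),
\]
where $\Delta_vf(x)=f(x+v)-f(x)$. Any other compact set can be scaled into $B_1$. Recall that $\omega_m(f,t)=O(t^s)$ for $f$ of H\"older class $C^s$ with $s\le m$. We will freely use the inequality $\omega_m(f,\lambda t;R)\le(1+\lambda)^m\omega_m(f,t;R)$.

The letters $C,c$ denote positive constants that may change from line to line. They may depend on the representation, on $m$ and on sets fixed in advance, but never on $f$, on the degree of approximation, or on a variable scale.

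\section{Algebras of invariants and their slices}\label{sec:algebras}

Let $\pi=(g_1,g_2,\dots)$ be the map formed by a finite set of homogeneous generators of $A$ of positive degree. The {\em null cone} is the zero set of $\pi$ in $V_\C$. It consists of the vectors whose $G_\C$-orbit has $0$ in its closure.

\begin{definition}
Let $\sigma=\sigma(V)$ be the least positive integer such that the homogeneous invariants of degrees $1,\dots,\sigma$ cut out the null cone. Let $\sigma_*=\sigma_*(V)=\max\{2,\sup_k\sigma(V^k)\}$.
\end{definition}

By a theorem of Hilbert, $A$ is integral over the algebra generated by $A_\sigma$. The primaries of any HD $A=\bigoplus_j\eta_j\R[\theta_1,\dots,\theta_D]$ cut out the null cone, so $\sigma$ is at most their largest degree \cite{DK}. Neither $\sigma$ nor $\sigma_*$ increases on passing to a subrepresentation, and restricting scalars changes neither. The commuting action of $GL_k$ moves any $k$-tuple to one with at most $\dim V$ non-zero entries. Hence $\sigma(V^k)$ is constant for $k\ge\dim V$, and $\sigma_*$ is finite.

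A vector is {\em minimal} if it has least length in its $G$-orbit. Let $\M$ be the set of minimal vectors and $\mathfrak g$ the Lie algebra of $G$. We need two known results.

\begin{theorem}[\cite{Birkes,Luna75,RS}]\label{thm:minimal}
A vector $x$ is minimal if and only if $\langle\xi x,x\rangle=0$ for all $\xi\in\mathfrak g$. An orbit $Gx$ is closed if and only if it meets $\M$, and if and only if $G_\C x$ is closed. Continuous invariant functions separate the closed $G$-orbits.
\end{theorem}

For $x\in V$, choose a shortest vector $x^\flat$ in the closure of $Gx$. Then $x^\flat\in\M$ and $|x^\flat|\le|x|$, and every invariant function takes the same value at $x$ and $x^\flat$. The set $\M$ is a closed cone that meets the null cone only at $0$, so $\pi$ is proper on $\M$.

If $Gx$ is closed, the stabiliser $H_\C$ of $x$ in $G_\C$ is reductive and defined over $\R$, with real points $H=G_x$. Choose a complement $W$ to $\mathfrak gx$ in $V$ such that $W_\C$ is $H_\C$-stable. This is the {\em slice representation} at $x$. Let $\tau$ be the analogue of $\pi$ for $W$. We use Luna's \'etale slice theorem in its analytic form.

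\begin{theorem}[Luna \cite{Luna73}]\label{thm:slice}
Let $\Sigma=\{y\in W_\C:|\tau(y)|<\epsilon_0\}$ with $\epsilon_0$ small. The map $\tau(y)\mapsto\pi(x+y)$ is a biholomorphism from $\tau(\Sigma)$ onto a neighbourhood $O$ of $\pi(x)$ in $\pi(V_\C)$. The map $[\gamma,y]\mapsto\gamma(x+y)$ is a biholomorphism from $G_\C\times^{H_\C}\Sigma$ onto $\pi^{-1}(O)$.
\end{theorem}

In particular, there is a holomorphic map $\psi$, defined on a complex ball about $\pi(x)$, with
\begin{equation}\label{eq:psi}
\psi(\pi(x+y))=\tau(y)\qquad\text{for small }y\in W_\C .
\end{equation}

Two properties of a representation will decide everything.

\begin{definition}[Separation and isotropy conditions]\
\begin{itemize}
\item[{\rm(S)}] The algebra $A$ separates the closed $G$-orbits in $V$.
\item[{\rm(I)}] At every point with closed orbit, each $H$-invariant polynomial on the slice $W$ is $H_\C$-invariant.
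\end{itemize}
\end{definition}

Condition (S) holds for all complex representations of complex reductive groups, since their invariants separate closed orbits. Condition (I) holds if each $H$ is Zariski-dense in $H_\C$, for instance if each $H_\C$ is connected. At $x=0$ it says that $A=\R[V]^G$.

\begin{lemma}\label{lem:slices}
Assume {\rm(S)}, and let $Gx$ be closed.
\begin{itemize}
\item[{\rm(i)}] For each $\epsilon>0$ there is $\eta>0$ such that every $v\in V$ with $|\pi(v)-\pi(x)|<\eta$ lies in $\mathcal U=G\{x+y:y\in W,\ |y|<\epsilon\}$.
\item[{\rm(ii)}] The slice $W$ satisfies {\rm(S)}, and it satisfies {\rm(I)} if $V$ does. Moreover, $\sigma(W)\le\sigma(V)$ and $\sigma_*(W)\le\sigma_*(V)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For small $\epsilon$ the map $(\gamma,y)\mapsto\gamma(x+y)$ is a submersion, so $\mathcal U$ is open. Suppose that $v_j\notin\mathcal U$ and $\pi(v_j)\to\pi(x)$. Then $v_j^\flat\notin\mathcal U$, and by properness a subsequence tends to a minimal vector $v\notin\mathcal U$ with $\pi(v)=\pi(x)$. But (S) gives $v\in Gx\subset\mathcal U$.

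(ii) By scaling, it suffices to consider points of $W\cap\Sigma$. If such a point $y$ has closed $H$-orbit, Theorems \ref{thm:minimal} and \ref{thm:slice} show that $G(x+y)$ is closed, and that $y$ and $x+y$ have the same complex stabiliser and isomorphic slices. Thus (I) is inherited. If $y'$ is another such point and $\tau(y)=\tau(y')$, then (S) gives $\gamma\in G$ with $\gamma(x+y)=x+y'$. Theorem \ref{thm:slice} forces $\gamma\in G\cap H_\C=H$. Thus (S) is inherited.

Suppose that all homogeneous $H_\C$-invariants of degrees $1,\dots,\sigma(V)$ vanish at $y\in W_\C$. Then every element of $A_{\sigma(V)}$ is constant on the line $x+\C y$. By integrality $\pi$ takes finitely many values on this line, so it is constant there. Now \eqref{eq:psi} gives $\tau(ty)=0$ for small $t$, and $y$ is in the null cone. Hence $\sigma(W)\le\sigma(V)$. This argument does not use (S), so it applies to $V^k$ at $(x,0,\dots,0)$. The slice there is $W\oplus V^{k-1}\supset W^k$, which gives the last inequality.
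\end{proof}

\subsection{The Lorentz group acting on momenta}

\begin{lemma}\label{lem:lorentz}
Let $G$ be $O(a,b)$, $SO(a,b)$ or $SO(d,\C)$, acting on $k$-tuples of vectors. Then {\rm(S)} and {\rm(I)} hold, and $\sigma_*=2$.
\end{lemma}

\begin{proof}
The invariants are generated by dot products and, for the special orthogonal groups, determinants \cite{Weyl}. The square of a determinant is a polynomial in the dot products. So $\sigma_*=2$.

Let $U$ be the span of a tuple. Suppose that $U=\langle e\rangle\oplus U'$ with $e\ne0$ orthogonal to $U$. There is an isotropic vector $e'$ orthogonal to $U'$ with $e\cdot e'=1$. Apply the boost $e\mapsto te$, $e'\mapsto e'/t$, and let $t\to0$. The limiting tuple spans $U'$, so the orbit is not closed. Tuples with closed orbit therefore have non-degenerate span.

The linear relations in such a tuple form the kernel of its Gram matrix. Two such tuples with the same invariants are thus related by an isometry of their spans, which extends to the whole space by Witt's theorem. For the special orthogonal groups we can correct its determinant by a reflection in $U^\perp$, unless $U^\perp=0$. In that case the determinant is already $1$, because the two tuples have a non-zero determinant in common. This proves (S).

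The stabiliser is $O(U^\perp)$ or $SO(U^\perp)$. In each of our cases it meets every component of $H_\C$, and so is Zariski-dense. This proves (I).
\end{proof}

\section{Approximation theorems with rates}\label{sec:approx}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $G$ and $V$ be as in Section \ref{sec:setting}.
\begin{itemize}
\item[{\rm(a)}] If {\rm(S)} holds, then for every invariant function $f$ and every $n\ge1$,
\[
E_n(f)\le C\,\omega_1(f,n^{-1/\sigma}).
\]
If {\rm(S)} fails, then $E_n(f)\not\to0$ for some invariant function $f$.
\item[{\rm(b)}] If {\rm(S)} and {\rm(I)} hold, then for every $m\ge1$, every invariant function $f$ and every $n\ge m$,
\[
E_n(f)\le C\,\omega_m(f,n^{-1/\kappa}),\qquad \kappa=\min\{\sigma,\ \sigma_*-1\}.
\]
If {\rm(S)} holds and {\rm(I)} fails, then some $C^\infty$ invariant function has $E_n(f)\ge cn^{-k}$ for some $k$ and all large $n$. In that case no finite $\kappa$ works for all $m$.
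\end{itemize}
\end{theorem}

The proof is an induction on the group. Away from the null cone, the slice theorem reduces the problem to smaller groups. Near the null cone we work on dyadic shells, with an approximant of lower degree on each smaller shell. The improvement from $\sigma$ to $\sigma_*-1$, which removes the loss for the Lorentz group, comes from using the boosts to gain smoothness on these shells.

Fix an integer $\kappa\ge1$. Call a representation {\em of type 1} if it satisfies (S) and $\sigma\le\kappa$, and {\em of type 2} if it satisfies (S), (I) and $\sigma_*\le\kappa+1$. Call $m$ {\em admissible} if $m=1$ or (I) holds. Types and admissibility pass to slices by Lemma \ref{lem:slices}, and they survive the removal of trivial summands. The statement we prove by induction is the following.
\begin{quote}
$(J_m)$ \ There are $C$ and $R$ such that $E_{Cn}(f)\le C\omega_m(f,n^{-1/\kappa};R)$ for all invariant functions $f$ and all $n\ge1$.
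\end{quote}
By scaling, this does not depend on the choice of norm.

\subsection{Approximation at a fixed scale}

\begin{lemma}\label{lem:whitney}
Let $m$ be admissible and $R>0$. For every invariant function $f$ there is $q\in A_{m-1}$ with $\|f-q\|_{B_R}\le C\omega_m(f,1;R)$.
\end{lemma}

\begin{proof}
Whitney's inequality (A2) gives a polynomial $q$ of degree less than $m$ with this bound. If $m=1$ it is constant and we are done. Otherwise $A=\R[V]^G$, so there are finitely many $\gamma_i\in G$ whose common fixed polynomials of degree less than $m$ form $A_{m-1}$. Take $\epsilon\le R$ with $\gamma_iB_\epsilon\subset B_R$ for all $i$. The invariance of $f$ gives
\[
\max_i\|q\circ\gamma_i-q\|_{B_\epsilon}\le2\|f-q\|_{B_R}.
\]
The left side is a seminorm on a finite-dimensional space, with kernel $A_{m-1}$. It therefore bounds the distance from $q$ to $A_{m-1}$, up to a constant.
\end{proof}

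\begin{lemma}\label{lem:trivial}
If $(J_m)$ holds for $V$, it holds for $V\oplus\R$ with trivial action on $\R$.
\end{lemma}

\begin{proof}
Put $\ve=\omega_m(f,n^{-1/\kappa};R)$ with $R$ large. For each $t\in[-1,1]$ there is $p_t\in A_{Cn}$ within $C\ve$ of $f(\cdot,t)$ on $B_1$. A partition of unity in $t$ makes $p_t$ continuous in $t$, at the cost of an arbitrarily small additional error. Apply the operator $L_{mn}$ of (A3) in the variable $t$. The result $L_{mn}p$ is an invariant polynomial of degree at most $Cn$ on $V\oplus\R$. Both terms of $f-L_{mn}p=(f-L_{mn}f)+L_{mn}(f-p)$ obey the required bound, by (A3).
\end{proof}

\begin{lemma}\label{lem:patch}
Assume {\rm(S)}, and let $m$ be admissible. Let $X\subset\M$ be a compact subset of the interior of $B_R$, and suppose that the slice at each point of $X$ satisfies $(J_m)$. Then for every invariant function $f$ and integer $\ell\ge1$ there is $p\in A_{C\ell}$ with
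\[
\|f-p\|_X\le C\ve,\qquad\|f-p\|_{B_R}\le C^\ell\ve,\qquad\text{where }\ve=\omega_m(f,\ell^{-1/\kappa};R).
\]
\end{lemma}

\begin{proof}
Subtracting the polynomial of Lemma \ref{lem:whitney} does not change $\ve$, so we may assume that $\|f\|_{B_R}\le C\ell^m\ve$.

Fix $x\in X$ and a small $\epsilon>0$. Applying $(J_m)$ to $y\mapsto f(x+\epsilon y)$, we find an $H_\C$-invariant polynomial $q$ on $W$, of degree at most $C\ell$, with $|f(x+y)-q(y)|\le C\ve$ for $|y|\le\epsilon$. By (A1), $|q|\le C^\ell\ve$ on any fixed bounded subset of $W_\C$. Now $q$ descends to the closed affine variety $\tau(W_\C)$. Every compact subset of this variety is the image of a bounded set, by properness on minimal vectors for the complex group $H_\C$. Hence (A4) gives an entire function $Q$ with $q=Q\circ\tau$ and $|Q|\le C^\ell\ve$ on the unit ball.

By \eqref{eq:psi} and Lemma \ref{lem:slices}(i), there is $\eta_x>0$, independent of $f$ and $\ell$, with two properties. First, $Q\circ\psi$ is holomorphic and bounded by $C^\ell\ve$ on the complex ball of radius $4\eta_x$ about $\pi(x)$. Second, $|f-Q\circ\psi\circ\pi|\le C\ve$ at all $v\in V$ with $|\pi(v)-\pi(x)|\le2\eta_x$. By Cauchy's estimates, a Taylor polynomial of degree $C\ell$ approximates $Q\circ\psi$ within $\ve$ on the ball of radius $2\eta_x$. Taking real parts of its coefficients gives a real polynomial $Q_x$ with
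\[
|f(v)-Q_x(\pi(v))|\le C\ve\qquad\text{whenever }|\pi(v)-\pi(x)|\le2\eta_x .
\]
By (A1), $|Q_x|\le C^\ell\ve$ on a fixed cube containing $\pi(B_R)$.

Cover $\pi(X)$ by finitely many of the open balls with centre $\pi(x)$ and radius $\eta_x$. Choose continuous functions with values in $[0,1]$, supported in these balls, whose sum is $1$ near $\pi(X)$. Let $b_x$ be their Bernstein polynomials of order $L\ell$ on the cube. By (A5), we have $0\le b_x\le1$ on the cube, and $b_x\le Ce^{-cL\ell}$ on its part outside the ball of radius $2\eta_x$. Also $|1-\sum b_x|\le Ce^{-cL\ell}$ on $\pi(X)$. These constants do not depend on $L$. Put $p=(\sum b_xQ_x)\circ\pi$. Then
\[
f-p=f\Big(1-\sum b_x\circ\pi\Big)+\sum(b_x\circ\pi)(f-Q_x\circ\pi),
\]
and both bounds follow for a sufficiently large fixed $L$.
\end{proof}

\subsection{Gaining smoothness from boosts}

We next define dilations $\delta_r$ of $V$, for $r>0$, and functions $u_i$ that measure the distance from the null cone. Let $\vartheta_i$ be finitely many homogeneous elements of $A$, of degrees $1\le d_i\le\sigma$, that cut out the null cone.

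For type 1, put $\delta_rx=rx$, $u_i=\vartheta_i$ and $a_i=d_i$.

For type 2, split $V=V_0\oplus V_1$ with $V_0=\{v:\mathfrak pv=0\}$ and $V_1=V_0^\perp$. Both summands are $G$-stable, and $G$ acts orthogonally on $V_0$. For $x=x_0+x_1$, put
\[
\delta_rx=rx_0+r^{\kappa/(\kappa+1)}x_1,\qquad u_0(x)=|x_0|,\quad a_0=1,\qquad u_i(x)=\vartheta_i(x_1),\quad a_i=\frac{\kappa d_i}{\kappa+1}.
\]

In both cases $\delta_r$ commutes with $G$ and preserves each $A_n$, and
\begin{equation}\label{eq:u}
u_i^2\in A,\qquad u_i\circ\delta_r=r^{a_i}u_i,\qquad0<a_i\le\kappa .
\end{equation}
For type 2 this uses $A=\R[V]^G$. The common real zeros of the $u_i$ lie in the null cone.

For type 2, the dilation contracts $V_1$ by less than the factor $r$. The next lemma says that an invariant function nevertheless behaves as though it had been contracted by the full factor.

\begin{lemma}\label{lem:boost}
Let $V$ be of type 1 or 2, and put $M=(m-1)\dim V+1$. For each $R$ there is $R'$ such that every invariant function satisfies
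\[
\omega_M(f\circ\delta_r,t;R)\le C\omega_m(f,rt;R')\qquad(0<r,t\le1).
\]
\end{lemma}

\begin{proof}
We claim that there are a basis $e_i$ of $V$, independent of $r$, and linear maps $T_{i,r}\in G\delta_r$ such that
\begin{equation}\label{eq:T}
\|T_{i,r}\|\le C,\qquad|T_{i,r}e_i|\le Cr .
\end{equation}
For type 1, and for vectors of $V_0$ in type 2, take $T_{i,r}=\delta_r$. It remains to treat an irreducible $G$-summand $U$ of $V_1$.

Let $\mathfrak a$ be a maximal abelian subspace of $\mathfrak p$. Then $V$ is the orthogonal sum of its $\mathfrak a$-weight spaces. Since $\mathfrak p=\mathrm{Ad}(K)\mathfrak a$, the space $U$ contains a unit vector $v_\mu$ of weight $\mu\ne0$. We show that some $\xi\in\mathfrak a$ satisfies
\begin{equation}\label{eq:xi}
\mu(\xi)\ge1,\qquad\nu(\xi)\ge-\kappa\quad\text{for all weights $\nu$ of $V$.}
\end{equation}
If not, the maximum of $\mu(\xi)$ under the second set of constraints is less than $1$. A basic optimal solution of the dual linear programme then gives linearly independent weights $\nu_1,\dots,\nu_k$, with $k\ge1$, and numbers $c_i>0$ such that
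\[
\mu+\sum c_i\nu_i=0,\qquad\kappa\sum c_i<1 .
\]
Choose unit vectors $v_i$ of weight $\nu_i$, and put $w=(v_\mu,\sqrt{c_1}v_1,\dots,\sqrt{c_k}v_k)\in V^{k+1}$. We have $\langle\zeta w,w\rangle=0$ for $\zeta\in\mathfrak a$ by the linear relation. The same holds for $\zeta$ in a restricted root space by orthogonality of weight spaces, and for $\zeta$ in the Lie algebra of $K$ by skew-symmetry. These elements span $\mathfrak g$, so $w$ is a non-zero minimal vector.\footnote{Building closed orbits from weight vectors in order to constrain the degrees of invariants is a familiar device; see for example \cite{DM}.}

Hence some multihomogeneous invariant of $V^{k+1}$, of positive degree at most $\kappa+1$, does not vanish at $w$. Let $(b_0,\dots,b_k)$ be its multidegree. Invariance under $\exp\mathfrak a$ gives $b_0\mu+\sum_{i\ge1}b_i\nu_i=0$, so $b_i=b_0c_i$ for $i\ge1$. All the $b_i$ are therefore positive integers, and $b_0\le\kappa$. But then $1\le b_0\sum c_i\le\kappa\sum c_i<1$. This contradiction proves \eqref{eq:xi}.

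Put $T_r=\exp\big(\frac{\log r}{\kappa+1}\xi\big)\delta_r$. It multiplies $V_0$ by $r$, and a vector of weight $\nu$ in $V_1$ by $r^{(\kappa+\nu(\xi))/(\kappa+1)}$. So $\|T_r\|\le1$ and $|T_rv_\mu|\le r$. Choose a basis of $U$ of the form $e_i=\gamma_iv_\mu$ with $\gamma_i\in G$, and put $T_{i,r}=\gamma_iT_r\gamma_i^{-1}$. This proves \eqref{eq:T}.

Now let $h=f\circ\delta_r$. Since $h=f\circ T_{i,r}$, the bounds \eqref{eq:T} give $|\Delta^m_{se_i}h(x)|\le C\omega_m(f,rt;R')$ for $|s|\le Ct$ and $x$ in a fixed bounded set, once $R'$ is large. Any segment in $B_R$ of length at most $Mt$ lies in a parallelepiped whose edges are parallel to the $e_i$ and have length $Ct$. By (A2), on this parallelepiped $h$ is within $C\omega_m(f,rt;R')$ of a polynomial of degree less than $m$ in each coordinate. Its total degree is less than $M$, so it is annihilated by differences of order $M$. The lemma follows.
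\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We first prove $(J_m)$ for representations of either type and all admissible $m$. Closed subgroups of $G_\C$ satisfy the descending chain condition, so we may assume this statement for all proper reductive subgroups defined over $\R$. By Lemma \ref{lem:trivial}, we may also assume that $V$ has no non-zero $G_\C$-fixed vector. If $\M=\{0\}$, invariant functions are constant and there is nothing to prove. Note that the integer $M$ of Lemma \ref{lem:boost} is admissible, since $M=1$ when $m=1$.

\medskip\noindent{\em Step 1: a gauge.} Put $\rho=\max_i|u_i|^{1/a_i}$, after multiplying the $u_i$ by positive constants so that $\rho\le1$ on $B_1$. This is an invariant function with $\rho\circ\delta_r=r\rho$, and it is positive on $\M\setminus\{0\}$. Each $a_i$ is at most the ordinary degree of homogeneity of $u_i$, so $\rho(\lambda x)\ge\lambda\rho(x)$ for $\lambda\ge1$. Therefore $|x^\flat|\le C(1+\rho(x))$. Applying (A1) at $x^\flat$, and then dilating, gives
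\begin{equation}\label{eq:growth}
|p(x)|\le\big(2+\rho(x)/r\big)^{C\ell}\sup_{\rho\le r}|p|\qquad(p\in A_\ell,\ x\in V,\ r>0).
\end{equation}
Choose $R$ so that the interior of $B_R$ contains $\M\cap\{\rho\le2\}$, and let $R'$ be given by Lemma \ref{lem:boost}. The set $X=\M\cap\{1/4\le\rho\le2\}$ is compact and its points have proper stabilisers. By induction, their slices satisfy $(J_M)$.

\medskip\noindent{\em Step 2: one approximant for each shell.} It is enough to consider $n=2^{\kappa J}$ with $J\ge1$. For $0\le j\le J$, put
\[
r_j=2^{j-J},\qquad\ell_j=2^{\kappa j}=nr_j^\kappa,\qquad\ve=\omega_m(f,n^{-1/\kappa};R').
\]
Since $r_j\ell_j^{-1/\kappa}=n^{-1/\kappa}$, Lemma \ref{lem:boost} gives
\[
\omega_M(f\circ\delta_{r_j},\ell_j^{-1/\kappa};R)\le C\ve,\qquad\omega_M(f\circ\delta_{r_j},1;R)\le C2^{mj}\ve .
\]
Apply Lemmas \ref{lem:patch} and \ref{lem:whitney}, with order $M$, to $f\circ\delta_{r_j}$. Extend the bounds from $x^\flat$ to $x$ by invariance, and undo the dilation. We obtain $p_j\in A_{C\ell_j}$ and $q_j\in A_{M-1}$ with
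\begin{align}
&|f-p_j|\le C\ve&&\text{on }\{r_j/4\le\rho\le2r_j\},\label{eq:shell}\\
&|f-p_j|\le C^{\ell_j}\ve,\qquad|f-q_j|\le C2^{mj}\ve&&\text{on }\{\rho\le2r_j\}.\label{eq:inside}
\end{align}
Let $Y_j$ be the shell in \eqref{eq:shell} for $j\ge1$, and let $Y_0=\{\rho\le2r_0\}$. As $\ell_0=1$, we have $|f-p_j|\le C\ve$ on $Y_j$ for every $j$.

We also need the rough bound
\begin{equation}\label{eq:rough}
|f-p_j|\le(2+\rho/r_j)^{C\ell_j}\ve\qquad\text{on }B_1 .
\end{equation}
Given $x\in B_1$, let $k\ge j$ be the least index with $\rho(x)\le r_k$. Then $2^{k-j}\le\max\{1,2\rho(x)/r_j\}$, so $2^{mk}\le(2+\rho(x)/r_j)^{C\ell_j}$. By \eqref{eq:inside}, $|p_j-q_k|\le(C^{\ell_j}+C2^{mk})\ve$ on $\{\rho\le r_j\}$. Apply \eqref{eq:growth} to $p_j-q_k\in A_{C\ell_j}$ and add the bound $|f(x)-q_k(x)|\le C2^{mk}\ve$. This gives \eqref{eq:rough}.

\medskip\noindent{\em Step 3: joining the shells.} Let $\chi_k$ be the cut-offs of Lemma \ref{lem:cutoff} and let $L\ge2$ be an integer. Put $\Psi_{-1}=0$, $\Psi_J=1$ and
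\[
\Psi_j=\prod_i\chi_{L\ell_j}\big(u_i/r_j^{a_i}\big)\quad(0\le j<J),\qquad\varphi_j=\Psi_j-\Psi_{j-1}\quad(0\le j\le J).
\]
The $\chi_k$ are even and $u_i^2\in A$, so these extend to $G_\C$-invariant entire functions on $V_\C$. We have $\sum\varphi_j=1$, and $|\varphi_j|\le1$ on $V$.

For $0\le j<J$, Lemma \ref{lem:cutoff} gives $1-\Psi_j\le C2^{-cL\ell_j}$ where $\rho\le r_j/2$, and $\Psi_j\le C(2+\rho/r_j)^{-cL\ell_j}$ where $\rho\ge2r_j$. For the second bound, use a factor at which the maximum defining $\rho$ is attained. It follows that for $0\le j\le J$,
\[
|\varphi_j|\le C(2+\rho/r_j)^{-cL\ell_j}\qquad\text{on }B_1\setminus Y_j,
\]
with constants independent of $L$. By \eqref{eq:rough}, we can fix $L$ so that $|\varphi_j||f-p_j|\le C2^{-\ell_j}\ve$ on $B_1\setminus Y_j$. Each point lies in a bounded number of the $Y_j$. Thus the entire function $\Phi=\sum_j\varphi_jp_j$ satisfies
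\[
\|f-\Phi\|_{B_1}\le C\ve+C\ve\sum_j2^{-\ell_j}\le C\ve .
\]

\medskip\noindent{\em Step 4: truncation.} On the ball of radius $2$ in $V_\C$, Lemma \ref{lem:cutoff} and \eqref{eq:u} give
\[
|\Psi_j|\le\exp(C\ell_jr_j^{-\kappa})=e^{Cn}.
\]
Since $\ell_j\log(2+1/r_j)=nr_j^\kappa\log(2+1/r_j)\le Cn$, the bounds \eqref{eq:inside} and \eqref{eq:rough} give $\|p_j-q_J\|_{B_1}\le e^{Cn}\ve$. By (A1), a bound of the same form holds on the complex ball. Hence $\Phi-q_J=\sum\varphi_j(p_j-q_J)$ is at most $e^{Cn}\ve$ there. Its homogeneous Taylor component of degree $k$ belongs to $A$, and is at most $2^{-k}e^{Cn}\ve$ on $B_1$. Truncating at a large fixed multiple of $n$ changes $\Phi$ by at most $\ve$ on $B_1$. This proves $(J_m)$ and completes the induction.

\medskip\noindent{\em Step 5: the upper bounds.} We now know $(J_m)$ for every slice of every representation of either type. Apply Lemma \ref{lem:patch} with $X=\M\cap B_1$ and $R=2$. Since $|x^\flat|\le|x|$, this gives $E_{C\ell}(f)\le C\omega_m(f,\ell^{-1/\kappa})$. Hence $E_n(f)\le C\omega_m(f,n^{-1/\kappa})$ for large $n$, and Lemma \ref{lem:whitney} covers the remaining $n\ge m$. Taking $\kappa=\sigma$ for type 1 and $\kappa=\sigma_*-1$ for type 2 proves the upper bounds in (a) and (b).

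\medskip\noindent{\em Step 6: the converses.} If (S) fails, scale two unseparated closed orbits so that both meet $B_1$. By Theorem \ref{thm:minimal} some invariant function separates them, and it cannot be approximated from $A$.

Suppose that (S) holds and (I) fails at $x$. We may take $|x|<1$. Let $q$ be a form of degree $k$ on $W$ that is invariant under $H$ but not under $H_\C$. On the set $\mathcal U$ of Lemma \ref{lem:slices}, with $\epsilon$ small, put $f(\gamma(x+y))=q(y)$. This is well defined by Theorem \ref{thm:slice}, and smooth because $(\gamma,y)\mapsto\gamma(x+y)$ is a submersion. Multiply it by $\beta\circ\pi$, where $\beta$ is a smooth function of small support equal to $1$ near $\pi(x)$. By Lemma \ref{lem:slices}(i), extension by zero gives a smooth invariant function $f$ on $V$.

Let $p\in A_n$ with $n\ge k$, and let $p^{(k)}$ be the component of degree $k$ of $y\mapsto p(x+y)$. Applying (A6) to $t\mapsto p(x+ty)-t^kq(y)$ gives $|p^{(k)}(y)-q(y)|\le Cn^k\|f-p\|_{B_1}$ for $y$ in a fixed small ball. But $p^{(k)}$ is $H_\C$-invariant, and $q$ has positive distance from the $H_\C$-invariant forms of degree $k$. So $E_n(f)\ge cn^{-k}$. \hfill$\Box$

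\subsection{Lorentz-invariant functions and networks}

\begin{theorem}[Lorentz and permutation invariance]\label{thm:lorentz}
Let $G$ be $O(a,b)$, $SO(a,b)$ or $SO(d,\C)$, acting on $k$ momenta, and let $P\subseteq S_k$ be a subgroup. For every continuous $G\times P$-invariant function $f$ and all $n\ge m\ge1$, there is a real $G\times P$-invariant polynomial $p$ of degree at most $n$ with
\[
\|f-p\|_{B_1}\le C\omega_m(f,1/n).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:lorentz}, Theorem \ref{thm:main}(b) applies to $G$ with $\kappa=1$. Average the resulting polynomial over $P$, which commutes with $G$ and preserves $B_1$.
\end{proof}

This is the estimate that holds for unrestricted polynomials.\footnote{For the orthochronous group $SO^+(1,3)$, polynomial invariants cannot tell a timelike vector from its negative. The rate $n^{-m}$ for $C^m$ functions still holds on compact sets where the total momentum $Q$ is timelike and future-pointing. Multiply $f$ by a smooth cut-off in $Q\cdot Q$, restricted to the open forward cone, and extend the product by $f(-x)=f(x)$ to an $SO(1,3)$-invariant function.} We now transfer it to the two architectures of \cite{Haddadin}, with real weights. Let $g$ be the vector of MAG of $A$, and let $A=\bigoplus_j\eta_j\R[\theta]$ be a HD with $D\ge1$ primaries. The networks of width $N$ with activation $\alpha$ are
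\[
\hat f_{\rm MAG}=\sum_{i=1}^Nc_i\,\alpha(w_i\cdot g+h_i),\qquad\hat f_{\rm HD}=\sum_j\eta_j\sum_{i=1}^Nc_{ji}\,\alpha(w_i\cdot\theta+h_i).
\]

\begin{theorem}[MAG and HD networks]\label{thm:networks}
Let $\alpha:\R\to\R$ be $C^\infty$ and not a polynomial. Suppose that $E_n(f)\le C\omega_m(f,n^{-1/\kappa})$ holds, as in Theorem \ref{thm:main} or \ref{thm:lorentz}. Then for all large $N$, and for either architecture,
\[
\inf_{\hat f}\|f-\hat f\|_{B_1}\le C\omega_m\big(f,N^{-1/(\kappa D)}\big).
\]
In particular, for $SO(1,3)\times P$ or $O(1,3)\times P$ acting on $k\ge3$ momenta, invariant functions of class $C^m$ are approximated with error $O(N^{-m/(4k-6)})$.
\end{theorem}

\begin{proof}
The Taylor polynomial of order $n$ at $0$ of a neuron $\alpha(w\cdot g+h)$ lies in $A_n$. The span of these Taylor polynomials contains their derivatives with respect to $w$. At $w=0$ the derivative $\partial_w^\beta$ of the neuron is $\alpha^{(|\beta|)}(h)g^\beta$, and the coefficient is non-zero for some $h$. So the span is all of $A_n$.

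Choose $\dim A_n$ neurons whose Taylor polynomials form a basis. If $p\in A_n$ is homogeneous of degree $l$, some linear combination $F$ of these neurons equals $p+O(|x|^{n+1})$. Then $\lambda^{-l}F(\lambda x)\to p(x)$ uniformly on $B_1$ as $\lambda\to0$. The generators are homogeneous, so replacing $x$ by $\lambda x$ only rescales the weights, in a way that does not depend on $p$. Every element of $A_n$ is therefore a limit of MAG networks of width $\dim A_n$. The HD shows that $\dim A_n\le Cn^D$, so we may take $n$ comparable to $N^{1/D}$.

For HD networks, write $p\in A_n$ as $\sum\eta_jp_j$, where $p_j\in\R[\theta]$ has degree at most $n$ in $x$. The same argument, applied to $\R[\theta]$, approximates all the $p_j$ with one hidden layer of width at most $Cn^D$. In the Lorentz case $\kappa=1$ and $D=4k-6$.
\end{proof}

\section{Testing the exponents}\label{sec:testing}

\subsection{The exponent in part (a)}

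Let the complex group of $b$-th roots of unity act on $\C$. Then $A$ is generated by the real and imaginary parts of $z^b$, and $\sigma=b$. The function $f(z)=|z|$ is Lipschitz. At points where $w=z^b$ is real, an element of $A_n$ is a polynomial in $w$ of degree at most $n$, while $f=|w|^{1/b}$. By (A7), $E_n(f)\ge cn^{-1/b}$. So the exponent in Theorem \ref{thm:main}(a) is attained for every value of $\sigma$, already in the setting of \cite{Haddadin}.

\subsection{The exponent in part (b)}

Let $b\ge1$, and let $\R^\times$ act on $\R\oplus\R^2$ by $(x,y)\mapsto(t^{-b}x,ty)$. For any number of copies, the invariants are generated by monomials of degree $1$ in the $x$ variables and degree $b$ in the $y$ variables. So $\sigma=\sigma_*=b+1$. The non-zero closed orbits are those with $x\ne0$ and $y\ne0$. They are determined by the tensor $xy^{\otimes b}$ and have trivial complex stabilisers. Thus (S) and (I) hold, and the theorem gives $\kappa=b$.

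Put $\phi(y)=y_1^{b+2}/|y|^2$, with $\phi(0)=0$, and $f(x,y)=x\phi(y)$. This function is invariant. Its derivatives of order $b-1$ are locally Lipschitz, so $\omega_m(f,t)\le Ct^b$ for $m\ge b$. For $p\in A_n$ and $|y|\le1/2$, applying (A6) in the variable $x$ gives
\[
|\partial_xp(0,y)-\phi(y)|\le Cn\|f-p\|_{B_1}.
\]
Here $\partial_xp(0,y)$ is a form of degree $b$, whereas $\phi$ is not a polynomial. Hence $E_n(f)\ge c/n$. For every value of $\sigma_*$, therefore, there is a representation in which $\kappa=\sigma_*-1$ cannot be replaced by any smaller number.

\subsection{The isotropy condition}

Condition (I) does not follow from (S). Let $\R^\times$ act on $\R^3$ by $(u,v,z)\mapsto(t^3u,t^{-3}v,tz)$, so that $A=\R[uv,vz^3]$. Each non-zero closed orbit has a unique point with $v=1$, where the generators take the values $u$ and $z^3$. So (S) holds. At $(1,1,0)$ the real stabiliser is trivial, while the complex one multiplies $z$ by cube roots of unity. So (I) fails. The effect is easy to see: away from $v=0$ the function $v^{1/3}z$ is smooth and invariant, but it is the cube root of a generator.

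\subsection{The number of neurons}

As $f$ ranges over the invariant functions in the unit ball of $C^m(B_2)$, its best approximant ranges over a bounded subset of $A_n$. A single value of $\lambda$ in the proof of Theorem \ref{thm:networks} then gives error $O(N^{-m/(\kappa D)})$ for all such $f$. The hidden layer is thus independent of $f$, and the approximants lie in a linear space of dimension $O(N)$.

When $\kappa=1$, as for the Lorentz group, no linear space of that dimension has a better rate. The standard argument applies. The primaries are algebraically independent, so $\theta(B_1)$ contains a cube in $\R^D$. Place $N+1$ disjoint smooth bumps $F_i$ in this cube, of width $cN^{-1/D}$ and height $c'N^{-m/D}$. For small $c'$, every function $\sum\pm F_i\circ\theta$ lies in the unit ball of $C^m(B_2)$. On $N+1$ points of $B_1$ lying over the peaks, any $N$-dimensional space of functions misses some pattern of signs. Its error for that pattern is at least $c'N^{-m/D}$.

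\section{Discussion}\label{sec:discussion}

We have turned the Weierstrass theorem for reductive groups into a Jackson theorem. Separation of closed orbits, which is necessary for any approximation at all, already gives an explicit rate. The isotropy condition is exactly what is needed for rates of all orders. For Lorentz- and permutation-invariant functions of momenta, invariant polynomials obey the same estimate as unrestricted ones, and the network rate depends on the number of primaries and not on the number of generators.

Some questions remain. Our exponents are optimal in the worst case, but not for every representation: for a compact group with all its real invariants, averaging gives $\kappa=1$ whatever the value of $\sigma$. It would be interesting to compute the best $\kappa$ for a given representation, such as several matrices under conjugation. We have not tracked how the constants depend on the number of particles. Finally, Theorem \ref{thm:networks} requires a smooth activation and gives no bound on the output weights, and its lower bound concerns fixed hidden layers only.

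\appendix
\section{Tools from approximation theory}\label{app:tools}

The following facts are classical. For the one-variable statements, see \cite{DL,Timan}.

\begin{itemize}
\item[(A1)] A polynomial $p$ of degree at most $\ell$ satisfies $|p(z)|\le(2+|z|)^{C\ell}\|p\|_B$ at all complex points $z$, where $B$ is any fixed real ball.

\item[(A2)] {\em Whitney's inequality.} A continuous function $h$ on $B_R$ is within $C\omega_m(h,1;R)$ of a polynomial of degree less than $m$ \cite{Brudnyi}. On a parallelepiped with edges along a basis $e_i$, it is within $C\max_i\sup|\Delta^m_{se_i}h|$ of a polynomial of degree less than $m$ in each coordinate. Here the differences stay in the parallelepiped, and $C$ depends only on $m$ and the dimension $d$. The second statement follows from the one-variable case: if $I_i$ is interpolation at $m$ equally spaced nodes in the $i$-th coordinate, then $1-I_1\cdots I_d=\sum_iI_1\cdots I_{i-1}(1-I_i)$.

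\item[(A3)] The de la Vall\'ee Poussin means $L_n$ of Chebyshev series are linear operators on $C[-1,1]$ of norm at most $3$, with values in the polynomials of degree at most $2n$. For $n\ge m$, the Jackson--Stechkin theorem gives $\|h-L_nh\|\le C\omega_m(h,1/n;1)$.

\item[(A4)] Let $Z$ be a closed affine subvariety of $\C^l$. There are a compact set $Z_0\subset Z$ and a constant $C$ such that each holomorphic function $q$ on $Z$ has an entire extension bounded by $C\|q\|_{Z_0}$ on the unit ball. This is Cartan's extension theorem combined with the open mapping theorem for Fr\'echet spaces \cite{GR}.

\item[(A5)] The Bernstein polynomial of order $k$ of a function $\phi$ on a cube has degree at most $k$ in each variable. Its value at $z$ is the expectation of $\phi(Z)$, where the coordinates of $Z$ are rescaled binomial variables with $k$ trials and $Z$ has mean $z$. For fixed $\eta>0$, Hoeffding's inequality gives $\Pr(|Z-z|\ge\eta)\le Ce^{-ck}$ uniformly in $z$.

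\item[(A6)] {\em Bernstein's inequality.} For fixed $k$, a polynomial $p$ of degree at most $n$ satisfies $|\partial_t^kp(0)|\le Cn^k\|p\|_{[-1,1]}$.

\item[(A7)] For $0<s\le1$, the uniform distance on $[-1,1]$ from $|w|^s$ to the polynomials of degree at most $n$ is at least $cn^{-s}$.
\end{itemize}

It remains to construct the cut-offs.

\begin{lemma}\label{lem:cutoff}
There are even entire functions $\chi_k$, for integers $k\ge2$, with $0\le\chi_k\le1$ on $\R$ and $|\chi_k(z)|\le e^{Ck(1+|z|)}$ on $\C$, such that for each fixed $\eta>0$,
\[
|\chi_k(t)-1_{[-1,1]}(t)|\le C(2+|t|)^{-ck}\qquad\text{for real $t$ with }\big||t|-1\big|\ge\eta .
\]
\end{lemma}

\begin{proof}
Let $K_k(s)=c_k(\sin s/s)^{2k}$, normalised to have integral $1$. Integrating over $|s|\le1/k$ shows that $c_k\le Ck$. Put $\chi_k(z)=\int_{-1}^1K_k(z-s)\,ds$. The bound on $\C$ follows from $|\sin z/z|\le e^{|\mathrm{Im}\,z|}$.

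There is $c_0>0$ with $|\sin s/s|\le(3+|s|)^{-c_0}$ for real $|s|\ge\eta$. With $T=\big||t|-1\big|\ge\eta$, we obtain
\[
|\chi_k(t)-1_{[-1,1]}(t)|\le\int_{|s|\ge T}K_k(s)\,ds\le Ck\,(3+T)^{-c_0(2k-2)}\int_\R\frac{\sin^2s}{s^2}\,ds .
\]
Since $3+T\ge2+|t|$ and $2k-2\ge k$, the claim follows with $c=c_0/2$.
\end{proof}

\end{document}
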